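# Why Disagreement Predicts Test Error: Provable Calibration of SGD over Random Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Train a neural network twice on the *same* data to 100% training accuracy, changing only the random seed. The rate at which the two copies disagree on unlabeled inputs is observed to match their test error. Jiang, Nagarajan, Baek and Kolter showed that this follows if the vote over seeds is calibrated. They left open why stochastic gradient descent (SGD) should produce a calibrated vote.

We answer this question for wide two-layer ReLU networks on mixtures of tight Gaussian clusters, with an arbitrary label distribution in each cluster. Suppose a fraction $p$ of a cluster's training labels is positive. For orthogonal clusters and the hinge loss with margin $\gamma$, we prove that SGD with learning rate $\eta$ reaches zero loss and labels the cluster positive with probability $p+\frac{2\gamma}{\eta}(2p-1)$, clipped to $[0,1]$, up to an arbitrarily small error. For arbitrary non-parallel clusters and the cross-entropy loss, SGD with randomized step sizes, stopped at 100% training accuracy, does so with probability $p$. Different clusters are decided independently, so a single pair of runs estimates the test error when there are many clusters. The same formula shows when the equality fails, and gives a counterexample to the neural polarization law.

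# 1 Introduction

Disagreement is one of the simplest estimates of test error: train two networks and count how often they differ on unlabeled data. Nakkiran and Bansal [17] found that this count is close to the test error when the networks have independent training sets. Jiang et al. [10] found that it stays close when the networks share *one* training set and differ only in their seeds. They named this the *Generalization Disagreement Equality* (GDE).

The equality is unexpected, since the triangle inequality allows any disagreement between zero and twice the error. Jiang et al. traced it to *calibration*: among the inputs on which 70% of the seeds vote "positive", 70% should be positive. They proved that calibration implies the GDE on average over seeds, and left calibration itself unexplained.

Existing theory falls into four groups. (1) Some works assume calibration and study its consequences [3, 10, 11, 13]. (2) For the nearest-neighbor rule, the equality is proved with independent training sets [17]. (3) Modified training procedures sample from a Bayesian posterior [9], which is calibrated when the task is drawn from the matching prior. (4) For random-feature regression, disagreement has been computed exactly, in order to study distribution shift [15]. To our knowledge, no earlier work derives calibration from the dynamics of SGD on a fixed training set.

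> **The question:**
> Every seed sees the same labels and fits all of them. Why should the fraction of seeds that vote "positive" on a new input equal the probability that the input is positive? And why is one pair of seeds enough?

## 1.1 Our Results at a High Level

We study data made of $k$ clusters. A fraction $\hat p_j$ of the training labels in cluster $j$ is positive, and the seed has no influence on the data.

- (The law of the trained network): for orthogonal clusters, hinge-loss SGD reaches zero loss. It labels cluster $j$ positive when $U_j<\hat p_j+\rho(2\hat p_j-1)$. Here $\rho=2\gamma/\eta$, and the $U_j$ are independent, nearly uniform numbers set by the initialization.
- (Cross-entropy and general geometry): for any non-parallel clusters that each contain both labels, SGD stopped at 100% training accuracy labels the clusters independently, with probabilities $\hat p_j$.
- (Calibration and the GDE): both hold in the second setting, and hold up to $\rho$ in the first. With many clusters, the GDE holds for a single pair of runs.
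- (Where they fail): for $\rho>0$ we compute the gap. With a small learning rate, disagreement can vanish while the test error does not.

These theorems concern one family of data and networks. We do not prove the GDE for practical architectures on natural data. Section 5 lists the restrictions.

# 2 Our Methodology and Intuition

## 2.1 Calibration vs. Benign Overfitting

The usual analyses of interpolating networks do not lead to calibration. In *benign overfitting* [5, 7], the network memorizes the noisy labels and still predicts the majority label on new inputs. All seeds then agree, although the test error is positive.

Calibration requires a network to output the *minority* label as often as that label occurs. This is a precise form of *tempered overfitting* [16]. Tempered overfitting has been established for margin-maximizing networks in one dimension [14], and for minimal or randomly drawn interpolating networks [8]. Those results do not describe how the outcome of SGD depends on the seed.

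## 2.2 Our Approach: A Race to Memorize

Consider one cluster with $n_+$ positive and $n_-$ negative examples, trained by the perceptron rule. All points of the cluster, including test points, share a logit $z$. A mistake on an example with label $y$ moves $z$ by $y$. Through the example's private noise, it also adds a small amount $\delta$ to that example's own margin.

**The initialization sets the distances.** The fractional part $u$ of $z$ never changes. After a short transient, $z$ bounces between $u$ and $u-1$. A negative example needs $u/\delta$ updates before it is fitted at $z=u$. A positive example needs $(1-u)/\delta$ updates before it is fitted at $z=u-1$.

**The two labels take turns.** Updates alternate between the labels, and training ends when one label has no mistakes left to make. The negative examples finish first when
$$n_-\,u<n_+(1-u),\qquad\text{that is, when}\qquad u<\frac{n_+}{n_++n_-}=\hat p .$$
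In that case $z$ stays at $u>0$, and test points are labeled positive. A spread-out initialization makes $u$ uniform, so this happens with probability $\hat p$.

**Why the number $\hat p$ is robust.** The shared logit stays small, so the two labels must push it equally hard in total. The memorization *per example* is therefore inversely proportional to the number of examples with that label. Hence the values of $z$ that fit all the training data form a window
$$\big(-(1-\hat p)W,\ \hat pW\big)$$
of slowly growing width $W$. A fraction $\hat p$ of this window is positive. Both of our proofs show that SGD lands in the window without favoring either side.

## 2.3 Relation to Earlier Techniques

We separate a shared feature from memorized noise, and analyze a race decided at initialization. Allen-Zhu and Li [1] use these two techniques to show that different seeds learn different features. Here the race is between labels, and we need its exact odds.

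The balance between the two labels is a form of the perceptron cycling theorem [2]. Herding [6] uses that theorem to match label frequencies by averaging over *time*, along a run that never fits the data. Our statements concern the *last* iterate of a run that does fit the data. The final formula is that of dithered rounding [18]. We linearize the wide network in the standard way [4].

# 3 Problem Setup

## 3.1 Data Distribution and Notations

**Definition 3.1** (data). *Fix unit vectors $v_1,\dots,v_k\in\mathbb R^d$, positive weights $\mu_j$ summing to one, probabilities $p_j\in[0,1]$, and $\varepsilon\in(0,\frac12]$. To generate $(x,y)$:*

1. *Draw a cluster $J$ with $\Pr[J=j]=\mu_j$.*
2. *Set $x=v_J+\xi$ with $\xi\sim\mathcal N(0,\frac{\varepsilon^2}{d}I)$.*
3. *Independently of $\xi$, set $y=+1$ with probability $p_J$, and $y=-1$ otherwise.*

The training set is $\mathcal Z=\{(x_i,y_i)\}_{i\le N}$, with $N\ge k$. Example $i$ lies in cluster $j(i)$. Let $I_j^+$ and $I_j^-$ be the positive and negative examples of cluster $j$. Put $I_j=I_j^+\cup I_j^-$ and $\hat p_j=|I_j^+|/|I_j|$, with $\hat p_j=\frac12$ for an empty cluster.

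We write $a=b\pm c$ for $|a-b|\le c$, and $\mathrm{clip}$ for projection onto $[0,1]$.

## 3.2 Learner Network

For an even width $m$, the learner is
$$F(x)=\frac1{\sqrt m}\sum_{r=1}^m(-1)^r\,\mathsf{ReLU}(\langle w_r,x\rangle),\qquad w_r^{(0)}\sim\mathcal N(0,\sigma_0^2I).$$
We write $F_0$ for the initial network. The trained classifier is $h=\mathrm{sign}(F)$. A step on example $i$ with coefficient $c\ge0$ is
$$w_r\leftarrow w_r+c\,y_i\nabla_{w_r}F(x_i)\qquad\text{for all }r.\tag{3.1}$$

**Hinge-loss SGD.** The loss is $\max\{0,\gamma-yF(x)\}$ with $\gamma\ge0$. Call example $i$ *violated* if $y_iF(x_i)\le\gamma$. Each step samples $i$ uniformly and, if it is violated, applies (3.1) with $c=\eta$. Training ends when no example is violated.

**Cross-entropy SGD.** Each epoch visits the examples in a fresh uniformly random order and applies (3.1) with
$$c=s\,\psi(y_iF(x_i)),\qquad\psi(u)=1/(1+e^u).$$
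The step sizes $s$ are i.i.d. Their density $\varphi$ is continuous on $\mathbb R$ and positive exactly on $(0,\eta)$. Training ends after the first epoch that finishes with 100% training accuracy.

If training never ends, set $h\equiv+1$.

**Notations.** The *seed* consists of the initialization, the order and the step sizes. For a fixed training set, define
$$q(x)=\Pr_{\rm seed}[h(x)=+1],\qquad \mathrm{err}(h)=\Pr_{x,y}[h(x)\ne y],\qquad \mathrm{dis}(h,h')=\Pr_x[h(x)\ne h'(x)].$$

# 4 Main Theorems and Explanations

In Theorems 1 and 2, the clusters and labels of the training examples are fixed. Probabilities are over their noise vectors, the seed and a fresh test point.

**Theorem 1** (hinge loss). *Let the $v_j$ be orthonormal and $\beta\in(0,\frac12)$. Put*
$$\rho=\frac{2\gamma}\eta,\qquad\theta_j=\hat p_j+\rho(2\hat p_j-1),\qquad B=1+\rho+\frac{\sigma_0}\eta\sqrt{\log(N/\beta)}.$$
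*Suppose that*
$$\sigma_0\ge\eta\sqrt{\log(1/\beta)},\qquad\varepsilon B\log\frac{NB}{\varepsilon\beta}\le\beta^2,\qquad d,m\ge\mathsf{poly}(N,B,1/\varepsilon,1/\beta).$$
*Then there are independent variables $U_1,\dots,U_k\in[0,1)$, functions of the initialization alone, with $\Pr[U_j\le u]=u\pm O(\beta)$ for all $u\in[0,1]$, such that the following holds. For every nonempty cluster $j$ and a fresh point $x$ from it, with probability $1-O(\beta)$:*

- *(training loss is zero): hinge-loss SGD ends.*
- *(the initialization decides the label): $h(x)=+1$ if and only if $U_j<\theta_j$.*
- *(the logit is uniform): if the cluster contains both labels, then $F(x)=\frac\eta2\big(\theta_j-U_j\pm O(\beta)\big)$.*

For fixed $\beta$, $\rho$ and $\sigma_0/\eta$, the theorem allows $\varepsilon=1/\mathsf{polylog}(N)$ and any number of clusters up to $N$.

The next theorem drops orthogonality. Every update may now move the logits of all clusters.

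**Theorem 2** (cross-entropy loss). *Fix the inner products of the $v_j$, with no two of these vectors parallel. Suppose every cluster contains both labels. Fix any $\sigma_0>0$, any step-size density $\varphi$ as above, and $\beta\in(0,\frac12)$.*

*There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\le\varepsilon_0$ and all sufficiently large $d$ and $m$. The run can be coupled with signs $\tilde h_1,\dots,\tilde h_k$ such that:*

- *(the signs are calibrated and independent): $\Pr[\tilde h_j=+1]=\hat p_j$, and the signs are independent of each other, of all inputs, and of the initialization.*
- *(the network follows the signs): for every $j$ and a fresh point $x$ from cluster $j$, with probability $1-O(\beta)$, cross-entropy SGD ends and $h(x)=\tilde h_j$.*

In Theorem 1 the diversity of the runs comes from the initialization. In Theorem 2 it comes from the noise of SGD, and is present even if the runs share their initialization.

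## 4.1 From Calibration to Disagreement

**Theorem 3** (calibration and the GDE). *Draw $\mathcal Z$ i.i.d. and assume one of the following:*

1. *The setting of Theorem 1.*
2. *The setting of Theorem 2, with $N$ large enough that all clusters contain both labels with probability at least $1-\beta$. In this case put $\rho=0$.*

*Let $h,h'$ be trained on $\mathcal Z$ with independent seeds, and let $\mathcal E=\rho+O(\beta+\sqrt{k/N})$. Then:*

- *(the vote is calibrated):* $\ \mathbb E\,|q(x)-p_J|\le\mathcal E$.
- *(GDE on average):* $\ \mathbb E_{\mathcal Z}\big|\mathbb E_{\rm seeds}[\mathrm{err}(h)-\mathrm{dis}(h,h')]\big|\le\mathcal E$.
- *(GDE for one pair):* $\ \mathbb E\,|\mathrm{err}(h)-\mathrm{dis}(h,h')|\le\mathcal E+\|\mu\|_2$.
- *(one run reproduces label frequencies): for every fixed $S\subseteq[k]$,*
$$\mathbb E\,\Big|\Pr_{x,J}[h(x)=+1,\,J\in S]-\Pr[y=+1,\,J\in S]\Big|\le\mathcal E+\|\mu\|_2 .$$

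By Jensen's inequality, the first item bounds the usual calibration error $\mathbb E\,|\Pr[y=+1\mid q(x),\mathcal Z]-q(x)|$. The last item is the *feature calibration* property conjectured in [17], for groups of clusters. For equal weights, $\|\mu\|_2=1/\sqrt k$.

## 4.2 The Role of the Learning Rate

Let $\mathsf w(x,y)$ be the fraction of seeds that err on $(x,y)$. Kim et al. [12] define the *polarization* of the ensemble as $\Pr[\mathsf w>\frac12]/\mathbb E[\mathsf w^2]$. Their *neural polarization law* conjectures that it is at most $4/3$ for accurate, independently trained interpolating networks.

**Corollary 4.1.** *In the setting of Theorem 1 with i.i.d. data, fix $k,\mu,p,\rho$, and let $N\to\infty$ and $\beta\to0$. Put $q_j=\mathrm{clip}(p_j+\rho(2p_j-1))$. The following limits hold in probability over $\mathcal Z$.*

- *(the exact gap):* $\mathbb E_{\rm seeds}[\mathrm{err}(h)-\mathrm{dis}(h,h')]\to\sum_j\mu_j(q_j-p_j)(2q_j-1)$. *This is positive if $\rho>0$ and some $p_j\notin\{0,\frac12,1\}$.*
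- *(tempered vs. benign overfitting): suppose each cluster has a clean label, flipped with probability $\vartheta<\frac12$. The error against the clean labels, averaged over seeds, tends to $\max\{0,\vartheta-\rho(1-2\vartheta)\}$.*
- *(polarization can exceed $4/3$): take $k=2$, $\rho=0$, $p_1=1$ and $p_2\in(\frac12,1)$. The average test error tends to at most $\mu_2/2$, and the polarization tends to $1/p_2$.*

So overfitting is benign exactly when $\vartheta\le\rho/(1+2\rho)$. Also, interpolating networks with arbitrarily small test error can have polarization arbitrarily close to $2$.

**Roadmap.** Appendix A reduces the network to shared and private logits. Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D proves Theorem 3 and Corollary 4.1.

# 5 Discussion

In our setting, SGD produces a calibrated vote without a prior and without resampling the data. Calibration comes from the way the work of memorization is divided between the labels. Interpolation alone does not give it, as Corollary 4.1 shows.

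Several restrictions remain. The labels are binary, the clusters are tight, and the network is wide enough to be linearized. In Theorem 2, the threshold $\varepsilon_0$ is not quantitative, and the guarantee concerns only the *first* interpolating epoch. The logits are small at that epoch, and we claim nothing about training beyond it. Softmax outputs with many classes, and networks that learn their features, remain open.

# Appendix: Complete Proofs

## A Shared and Private Logits

Let $\alpha_i$ be the sum of the coefficients applied to example $i$ so far. Define
$$G_{jj'}=\frac{\langle v_j,v_{j'}\rangle}{2\pi}\Big(\pi-\arccos\frac{\langle v_j,v_{j'}\rangle}{1+\varepsilon^2}\Big),\qquad\kappa=G_{jj},\qquad\delta=\frac{1+\varepsilon^2}2-\kappa .$$
Since $\arccos\frac1{1+\varepsilon^2}=\Theta(\varepsilon)$, we have $\kappa=\frac12-\Theta(\varepsilon)\ge\frac13$ and $\delta=\Theta(\varepsilon)$. The *shared logits* are
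$$b=b^0+Ga,\qquad b^0_j=F_0(v_j),\qquad a_j=\sum_{i\in I_j}y_i\alpha_i.\tag{A.1}$$
For a point $x$ from cluster $j$, put $\zeta(x)=F_0(x)-F_0(v_j)$. Draw one test point $x'_j$ from each cluster, and let $\mathcal X$ consist of these and the training inputs.

**Lemma A.1** (function approximation). *Let $A,\omega>0$ and $d,m\ge\mathsf{poly}(N,1/\beta,A/\omega,A/\sigma_0)$. With probability $1-O(\beta)$ over $\mathcal X$ and the initialization:*

*(a) $|b_j^0|\le O(\sigma_0\sqrt{\log(N/\beta)})$ for all $j$, and $|\zeta(x)|\le O(\sigma_0\varepsilon\sqrt{\log(N/\beta)})$ for all $x\in\mathcal X$.*

*(b) After every sequence of steps (3.1) with $\sum_i\alpha_i\le A$,*
$$F(x_i)=b_{j(i)}+\zeta(x_i)+\delta y_i\alpha_i\pm\omega,\qquad F(x'_j)=b_j+\zeta(x'_j)\pm\omega .$$

*Proof.* Gaussian concentration gives the following with probability $1-\beta$. All noise vectors have norm at most $2\varepsilon$. Up to errors $O(\sqrt{\log(N/\beta)/d})$, all points of $\mathcal X$ have squared norm $1+\varepsilon^2$, and distinct points from clusters $j,j'$ have inner product $\langle v_j,v_{j'}\rangle$. In particular all norms lie in $[\frac12,2]$. Fix such an $\mathcal X$.

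(a) Pair neuron $2r$ with neuron $2r-1$. Then $\sqrt m\,b^0_j$ and $\sqrt m\,\zeta(x)$ are sums of $m/2$ independent centered terms, with sub-Gaussian norms $O(\sigma_0)$ and $O(\sigma_0\varepsilon)$ respectively. A union bound gives the claim.

(b) Every pre-activation on $\mathcal X$ moves by at most $4A/\sqrt m$. Call neuron $r$ *unstable* if $|\langle w_r^{(0)},x\rangle|\le4A/\sqrt m$ for some $x\in\mathcal X$. The expected number of unstable neurons is $O(NA\sqrt m/\sigma_0)$.

A stable neuron keeps its activation pattern, so it changes $F(x)$ by exactly
$$\frac1m\sum_i\alpha_iy_i\langle x,x_i\rangle\,\mathbb 1\{\langle w_r^{(0)},x\rangle>0,\ \langle w_r^{(0)},x_i\rangle>0\}.$$
For an unstable neuron, both this expression and its true contribution are at most $4A/m$ in absolute value. The average of the indicator over $r$ has mean $(\pi-\angle(x,x_i))/2\pi$ and variance at most $1/m$.

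Put $K(x,x')=\langle x,x'\rangle(\pi-\angle(x,x'))/2\pi$. By Markov's inequality, with probability $1-O(\beta)$, all sequences of steps and all $x\in\mathcal X$ satisfy
$$F(x)=F_0(x)+\sum_i\alpha_iy_iK(x,x_i)\pm O\Big(\frac{N^2(A+A^2/\sigma_0)}{\beta\sqrt m}\Big).$$
Finally, $\arccos$ is $\frac12$-Hölder. So for $x$ in cluster $j$,
$$K(x,x_i)=G_{j,j(i)}+\delta\,\mathbb 1\{x=x_i\}\pm O\big((\log(N/\beta)/d)^{1/4}\big).$$
The total error is at most $\omega$ for the stated $d$ and $m$. □

## B Hinge Loss: Proof of Theorem 1

We may assume that $\beta$ is below a small absolute constant. The hypothesis on $\varepsilon$ gives $\varepsilon B\le\beta^2$.

By orthogonality, $G=\kappa I$. We measure logits in units of $\eta\kappa$. Let $n_i=\alpha_i/\eta$ be the number of updates on example $i$, and put $\bar\delta=\delta/\kappa$ and $z_j=b_j/(\eta\kappa)$. Then (A.1) becomes
$$z_j=z_j^0+\sum_{i\in I_j}y_in_i\ \in\ z_j^0+\mathbb Z.\tag{B.1}$$

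Let $L=\lceil CB/\bar\delta\rceil$ for a large absolute constant $C$. Condition on the event of Lemma A.1 with $A=\eta NL$ and $\omega=\eta\beta$. On this event $|z_j^0|=O(B)$ and $|\zeta(x)|/(\eta\kappa)=O(\varepsilon B)$. Also $\gamma/(\eta\kappa)=\rho\pm O(\varepsilon B)$. So there is $\nu=O(\beta)$ such that, as long as all $n_i\le L$,
$$\frac{y_iF(x_i)-\gamma}{\eta\kappa}=y_iz_{j(i)}+\bar\delta n_i-\rho\pm\nu,\qquad\frac{F(x_j')}{\eta\kappa}=z_j\pm\nu.\tag{B.2}$$

### B.1 Training Ends, and Memorization Is Even

**Claim B.1** (boundedness). *At all times $|z_j|=O(B)$ and $n_i\le L$. Training ends almost surely.*

*Proof.* Suppose all counts are at most $L$ so far, so that (B.2) applies. An update on $i\in I_j$ requires $y_iz_j+\bar\delta n_i\le\rho+\nu$. Thus $z_j$ moves up only from values at most $\rho+\nu$, and down only from values at least $-\rho-\nu$. This gives
$$|z_j|\le\max\{|z_j^0|,\ \rho+\nu+1\}=O(B).$$
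The same requirement gives $\bar\delta n_i\le\rho+\nu+|z_j|=O(B)$ before the update. So $n_i\le L$ after it, which closes the induction.

There are therefore at most $NL$ updates. While some example is violated, each step makes an update with probability at least $1/N$. □

**Claim B.2** (even memorization). *With probability $1-\beta$ over the sampling order, the following holds at all times: $\bar\delta|n_i-n_{i'}|=O(\beta)$ for all $i,i'$ with the same cluster and label.*

*Proof.* Let $Y=n_i-n_{i'}$. If $\bar\delta Y>2\nu$, then by (B.2), $i'$ is violated whenever $i$ is.

Number the updates on $i$ or $i'$ by $l=1,2,\dots$. There are at most $2L$ of them. Let $X_l$ be the change in $Y$ at the $l$-th one, if $\bar\delta Y>2\nu$ just before it. Let $X_l=0$ otherwise, or if there is no $l$-th update. The two examples are equally likely to be sampled, so the $X_l$ are supermartingale differences bounded by $1$.

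Apply Azuma's inequality, with a union bound over ordered pairs $(i,i')$ and blocks of consecutive indices. With probability $1-\beta$, every block sums to at most $O(\sqrt{L\log(NL/\beta)})$.

If $Y>2\nu/\bar\delta$, then $Y$ is at most $2\nu/\bar\delta+1$ plus the sum of the $X_l$ since $Y$ last crossed that level. Hence at all times
$$\bar\delta Y\le2\nu+\bar\delta+O\Big(\sqrt{\varepsilon B\log\tfrac{NB}{\varepsilon\beta}}\Big)=O(\beta).\qquad\square$$

### B.2 The Outcome of the Race

**Intuition.** A step of length one cannot jump over a window wider than one. This bounds the final width of the window, and the balance between the labels fixes its position. A window of width one typically contains a single point of $z_j^0+\mathbb Z$.

**Claim B.3** (final logit). *On the event of Claim B.2, the final value of $z_j$ satisfies:*

*(a) $\theta_j-1-O(\beta)\le z_j\le\theta_j+O(\beta)$, if cluster $j$ contains both labels;*

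*(b) $yz_j\ge-O(\beta)$, if cluster $j$ is nonempty and all its labels equal $y$.*

*Proof.* We drop the index $j$ and consider only the updates in this cluster.

(a) Let $u_\pm$ be the average of $\bar\delta n_i$ over $I^\pm$, and let $u=u_++u_-$. By (B.1),
$$\hat p\,u_+-(1-\hat p)\,u_-=\bar\delta\,(z-z^0)/|I|=\pm O(\beta).$$
Rearranging,
$$u_+=(1-\hat p)\,u\pm O(\beta),\qquad u_-=\hat p\,u\pm O(\beta).\tag{B.3}$$

We next show that the final value of $u$ satisfies
$$u\le1+2\rho+O(\beta).\tag{B.4}$$
By Claim B.1, a run of consecutive updates with the same label has length $O(B)$. It raises $u$ by $O(\bar\delta B)=O(\beta)$. This proves (B.4) if all updates have the same label.

Otherwise, take the last two consecutive updates with opposite labels. Say the first is on example $i$, with label $y$, at shared logit $z'$. The second is then on an example $i'$ with label $-y$, at shared logit $z'+y$. By (B.2), the counts just before these two updates satisfy
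$$yz'+\bar\delta n_i\le\rho+\nu,\qquad-y(z'+y)+\bar\delta n_{i'}\le\rho+\nu .$$
Adding them gives $\bar\delta(n_i+n_{i'})\le1+2\rho+2\nu$. By Claim B.2, $u\le1+2\rho+O(\beta)$ at that time. Only one update and one run remain, which proves (B.4).

At the end, no example is violated. Averaging (B.2) over $I^+$ and over $I^-$ gives
$$\rho-u_+-\nu\ \le\ z\ \le\ u_--\rho+\nu.$$
Substitute (B.3) and (B.4). The claim follows from the identities
$$\hat p(1+2\rho)-\rho=\theta,\qquad\rho-(1-\hat p)(1+2\rho)=\theta-1.$$

(b) All updates form one run, so $\bar\delta n_i=O(\beta)$ for each $i\in I$. At the end, (B.2) gives $yz\ge\rho-\nu-\bar\delta n_i\ge-O(\beta)$. □

### B.3 Putting It Together

Let $U_j$ be the fractional part of $\theta_j-z_j^0$. The families $(\langle w_r^{(0)},v_j\rangle)_{r\le m}$ are independent for orthonormal $v_j$. Hence the $U_j$ are independent.

**The $U_j$ are nearly uniform.** The variable $z_j^0$ is a normalized sum of $m/2$ i.i.d. centered terms, with variance
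$$\varsigma^2=\frac{\sigma_0^2}{\eta^2\kappa^2}\Big(\frac12-\frac1{2\pi}\Big)\ge\frac{\sigma_0^2}{\eta^2}\ge\log\frac1\beta .$$
By Poisson summation, a Gaussian of this variance, taken modulo one, has density
$$1\pm2\sum_{l\ge1}e^{-2\pi^2l^2\varsigma^2}=1\pm O(\beta).$$
Within $|z_j^0|\le m^{1/4}$, the event $\{U_j\le u\}$ is a union of $O(m^{1/4})$ intervals. Use the Berry–Esseen theorem on each interval, and Chebyshev's inequality outside this range. Replacing $z_j^0$ by the Gaussian changes the probability by $O(m^{-1/4}+B^2m^{-1/2})=O(\beta)$.

**The prediction.** Let $C'$ be a large absolute constant. With probability $1-O(\beta)$, the distance modulo one from $U_j$ to both $0$ and $\theta_j$ exceeds $C'\beta$. Assume this.

Suppose the cluster contains both labels. By (B.1), $\theta_j-z_j$ equals $U_j$ modulo one. By Claim B.3(a), it lies in $[-O(\beta),1+O(\beta)]$. Therefore $z_j=\theta_j-U_j$, and $|z_j|>\nu$. Now (B.2) gives the sign of $F(x'_j)$. It also gives the stated value, because $\kappa=\frac12-O(\varepsilon)$ and $\varepsilon|z_j|=O(\beta)$.

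Suppose all labels equal $y$. By (B.1) and the assumption on $U_j$, we have $|z_j|>C'\beta$. Claim B.3(b) then gives $yz_j>\nu$, so $h(x'_j)=y$. This agrees with the stated rule, since $\theta_j\ge1$ when $y=+1$ and $\theta_j\le0$ when $y=-1$. ∎

## C Cross-Entropy Loss: Proof of Theorem 2

Let $G_0$ be the matrix $G$ at $\varepsilon=0$. Its entries are
$$\mathbb E_{w\sim\mathcal N(0,I)}\big[\langle v_j,v_{j'}\rangle\mathbb 1\{\langle w,v_j\rangle\ge0,\ \langle w,v_{j'}\rangle\ge0\}\big].$$
By [4, Theorem 3.1], this matrix is positive definite when no two $v_j$ are parallel. The Hölder continuity of $\arccos$ gives $\|G-G_0\|=O(k\delta)$.

We first study an *ideal process*. It runs cross-entropy SGD on $\alpha$, with $b$ given by (A.1) and with $F(x_i)$ replaced by
$$f_i=b_{j(i)}+o_i,\qquad o_i=\zeta_i+\delta y_i\alpha_i .$$
Time $t$ counts completed epochs. Let $T$ be the first $t\ge1$ at which all $y_if_i>0$. For the analysis, we let the process continue past $T$.

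**Lemma C.1** (ideal process). *Fix $D\ge1$. For $\chi\in\{\pm1\}^k$, put*
$$P_\chi=\prod_{j:\chi_j=+1}\hat p_j\prod_{j:\chi_j=-1}(1-\hat p_j),\qquad\mathcal O_\chi=\{b:\chi_jb_j>2D\delta\text{ for all }j\}.$$
*As $\delta\to0$,*
$$\Pr[\,T\le1/\delta,\ b(T)\in\mathcal O_\chi\,]\to P_\chi,$$
*uniformly over $\|b^0\|\le D$, $\max_i|\zeta_i|\le D\delta$, and symmetric $G$ with $\|G-G_0\|\le D\delta$.*

The training set is fitted at time $t$ exactly when $b(t)$ lies in the box
$$H(t)=\prod_{j=1}^k\Big(-\min_{i\in I_j^+}(\delta\alpha_i+\zeta_i),\ \min_{i\in I_j^-}(\delta\alpha_i-\zeta_i)\Big).$$
The box may be empty at first, and it only grows. Fix $\Lambda\ge1$ and put
$$t_*=\lceil\Lambda\delta^{-k/(k+1)}\rceil,\qquad\tau=\delta t_* .$$
As $\delta\to0$, we have $\tau\to0$, $\delta=o(\tau)$ and $t_*\tau^k\to\Lambda^{k+1}$. Up to time $t_*$, all offsets $o_i$ are $O(\tau)$, and $H(t)$ lies within distance $O(\tau)$ of the origin.

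In the proof of Lemma C.1, constants may depend on the clusters and labels of the training set, and on $G_0$, $\varphi$ and $D$. They do not depend on $\Lambda$ or $\delta$. The notation $o(\cdot)$ refers to $\delta\to0$ with $\Lambda$ fixed.

### C.1 One Epoch Has a Continuous Density

**Claim C.2** (density). *Given the past, $b(t+1)$ has a density $b'\mapsto Q(b(t),b';o(t),G)$. The function $Q$ is jointly continuous for $G$ near $G_0$. It vanishes unless $\|b'-b\|=O(1)$, and $Q(b,b;0,G_0)>0$ for every $b$.*

*Proof.* It suffices to treat each order of the epoch separately. Each example is visited once, so the epoch uses only the offsets $o(t)$.

Call the last visit to each cluster *closing*. Fix the other $N-k$ step sizes, and let $e\in\mathbb R^k$ be a desired increment of $a$. Go through the epoch in order. At the closing visit of cluster $j$, on example $i_j$, exactly one real step size gives the total increment $e_j$:
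$$s_j=\frac{y_{i_j}(e_j-e_j')}{\psi(y_{i_j}f_{i_j})}.$$
Here $e_j'$ is the increment accumulated so far, and $f_{i_j}$ is the current logit.

So $(s_1,\dots,s_k)\mapsto e$ is a smooth bijection of $\mathbb R^k$. Its Jacobian is triangular in the order of the closing visits. The density of $e$ is therefore
$$\mathbb E\prod_{j=1}^k\frac{\varphi(s_j)}{\psi(y_{i_j}f_{i_j})},$$
where the expectation is over the other step sizes. These range over a compact set and the integrand is continuous, so the density is continuous in $(b,e,o,G)$. Since $b'=b+Ge$, this gives $Q$. Its support is bounded because the steps are.

For positivity, take $e=0$ and a small $\iota>0$. In each cluster, choose an example whose label is opposite to that of the closing example. Give it a step size in $(\iota,2\iota)$, and give all other non-closing examples step sizes in $(0,\iota^2)$. Going through the epoch, all logits move by $O(\iota)$, and each $s_j$ is positive and of order $\iota$. The constants here depend on $b$. For small $\iota$, the integrand is thus positive on a set of positive probability. □

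### C.2 The Shape of the Box

We use the potential $V=b^\top G^{-1}b$. Consider a step of size $s$ on an example $i\in I_j$ with margin $u=y_if_i$, before time $t_*$. It changes $V$ by
$$2s\psi(u)\,y_ib_j+s^2\psi(u)^2G_{jj}\ \le\ 2s\min\{1,u/2\}+O(1).\tag{C.1}$$
This uses $y_ib_j=u\pm O(\tau)$ and $u\psi(u)\le\min\{1,u/2\}$.

**Claim C.3** (even memorization). *Let $S_j=\sum_{i\in I_j}\alpha_i$.*

*(a) For $i\in I_j^\pm$, uniformly over $t\le t_*$,*
$$\mathbb E\,\Big|\alpha_i(t)-\frac{S_j(t)}{2|I_j^\pm|}\Big|=o(t_*).$$

*(b) With probability $1-o(1)$, $\ \mathrm{vol}\,H(\lfloor t_*/2\rfloor)\ge\Omega(\tau^k)$.*

*Proof.* (a) By (C.1), $V(t)=O(t_*)$, so $a_j(t)=O(\sqrt{t_*})$. Hence the sums of $\alpha_i$ over $I_j^+$ and over $I_j^-$ both equal $S_j/2\pm O(\sqrt{t_*})$.

Let $i,i'$ have the same cluster and label. If all offsets were zero, their expected increments in an epoch would be equal, by the symmetry of the shuffle. Since $\psi$ is Lipschitz, the increments are $O(1)$-Lipschitz in the offsets. So $\alpha_i-\alpha_{i'}$ has bounded increments, with conditional means $O(\tau)$. It follows that
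$$\mathbb E|\alpha_i(t)-\alpha_{i'}(t)|=O(\tau t_*+\sqrt{t_*})=o(t_*).$$
Averaging over $i'$ proves (a).

(b) At the start of an epoch, choose $i\in I_j$ with $y_ib_j\le0$. Its margin is at most $O(1)$ when it is visited. So $S_j$ gains $\Omega(1)$ in conditional expectation in each epoch. By Azuma's inequality, $S_j(\lfloor t_*/2\rfloor)=\Omega(t_*)$ with probability $1-o(1)$. By (a), the same holds for every $\alpha_i$. Since $\zeta_i=o(\tau)$, every side of the box has length $\Omega(\tau)$. □

### C.3 The Box Is Hit While It Is Small

**Claim C.4** (stopping time). $\ \lim_{\Lambda\to\infty}\limsup_{\delta\to0}\Pr[T>t_*]=0$.

*Proof.* **The process often returns to a bounded set.** At the start of an epoch, choose $j$ with $|b_j|=\|b\|_\infty$, and $i\in I_j$ with $y_ib_j\le0$. When visited, this example has margin at most $-\|b\|_\infty+O(1)$. By (C.1),
$$\mathbb E[V(t+1)-V(t)\mid\text{past}]\le O(1)-\Omega(\|b(t)\|).$$
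Since $V\ge0$, we get $\sum_{t<t_*}\mathbb E\|b(t)\|=O(t_*)$. Fix $R\ge1$. By Markov's inequality, with probability $1-O(1/R)$, at most $t_*/4$ of the times $t<t_*$ have $\|b(t)\|>R$.

**Each return gives a chance to hit the box.** By Claim C.2 and compactness, there are $\lambda\in(0,1)$ and $c>0$, depending on $R$, with the following property. For small $\delta$ and up to time $t_*$, we have $Q\ge c$ whenever $\|b\|\le R$ and $\|b'-b\|\le\lambda$.

Among these $b'$, those with $\|b'\|\le\max\{\|b\|-\lambda/4,\ \lambda/2\}$ include a ball of radius $\lambda/4$. Put $\ell=\lceil4R/\lambda\rceil+1$. Starting from $\|b\|\le R$, the process is therefore within $\lambda/2$ of the origin after $\ell-1$ epochs, with probability bounded below in terms of $R$. From there, its density on $H(\lfloor t_*/2\rfloor)$ after one more epoch is at least $c$.

Work on the event of Claim C.3(b), which is decided at time $\lfloor t_*/2\rfloor$. During $[t_*/2,\,t_*-\ell]$, start an *attempt* of $\ell$ epochs whenever $\|b\|\le R$ and no attempt is in progress. Given the past, each attempt ends in $H(\lfloor t_*/2\rfloor)$ with probability at least $c_R\tau^k$, for some $c_R>0$. The boxes grow, so one success implies $T\le t_*$.

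On the event from the first step, at least $t_*/(5\ell)$ attempts are made. Hence
$$\limsup_{\delta\to0}\Pr[T>t_*]\le O(1/R)+\exp\big(-c_R\Lambda^{k+1}/(5\ell)\big).$$
Let $\Lambda\to\infty$, and then $R\to\infty$. □

### C.4 Putting It Together

*Proof of Lemma C.1.* Fix $t<t_*$ and condition on a past with $T>t$. In the next epoch, each endpoint of the box moves by at most $\eta\delta=o(\tau)$.

Near $b'=0$, the density $Q$ vanishes unless $b(t)$ lies in a fixed compact set. So $Q$ is bounded and uniformly continuous there. Write $Q_t$ for its value at $b'=0$. Then, uniformly over the past,
$$\Pr[T=t+1,\ b(T)\in\mathcal O_\chi\mid\text{past}]=Q_t\,\mathrm{vol}(H(t)\cap\mathcal O_\chi)+o(\tau^k),$$
$$\Pr[T=t+1\mid\text{past}]=Q_t\,\mathrm{vol}\,H(t)+o(\tau^k).$$

Put
$$W_j=\frac{\delta S_j(t)}2\Big(\frac1{|I_j^+|}+\frac1{|I_j^-|}\Big)=O(\tau).$$
By Claim C.3(a), the endpoints of the $j$-th side of $H(t)$ are $-(1-\hat p_j)W_j$ and $\hat p_jW_j$, up to errors of expected size $o(\tau)$. Therefore
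$$\mathbb E\,\big|\mathrm{vol}(H(t)\cap\mathcal O_\chi)-P_\chi\,\mathrm{vol}\,H(t)\big|=o(\tau^k).$$
Combining these estimates, uniformly over $t<t_*$,
$$\Pr[T=t+1,\ b(T)\in\mathcal O_\chi]=P_\chi\Pr[T=t+1]+o(\tau^k).$$
Sum over $t<t_*$. The errors add up to $o(t_*\tau^k)=o(1)$. Since $t_*\le1/\delta$ for small $\delta$, Claim C.4 finishes the proof. □

*Proof of Theorem 2.* By Lemma A.1(a), there is a $D$, independent of $\varepsilon$, $d$ and $m$, with the following properties. First, $\|G-G_0\|\le D\delta$. Second, with probability $1-O(\beta)$, we have $\|b^0\|\le D$ and $|\zeta(x)|\le D\delta$ on $\mathcal X$. Choose $\varepsilon_0$ so that the errors in Lemma C.1, summed over $\chi$, are at most $\beta$. Fix $\varepsilon\le\varepsilon_0$.

Run the ideal process with $\zeta_i=\zeta(x_i)$, using the network's shuffles and step sizes. Condition on the training inputs and the initialization. When the bounds on $b^0$ and the $\zeta_i$ hold, Lemma C.1 lets us couple the process with a vector $\tilde h$ of law $(P_\chi)_\chi$, so that
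$$T\le1/\delta\quad\text{and}\quad b(T)\in\mathcal O_{\tilde h}$$
with probability $1-O(\beta)$. Otherwise draw $\tilde h$ independently from the same law. The conditional law of $\tilde h$ is always the same, and the construction does not use the test points. This gives the stated independence.

It remains to compare the two processes for $1/\delta$ epochs. Apply Lemma A.1(b) with $A=\eta N/\delta$. Since $\psi$ is Lipschitz, induction over the steps shows that the network's logits on $\mathcal X$ differ from the ideal ones by at most $C_\varepsilon\omega$. Here the ideal test logit is $b_j+\zeta(x'_j)$, and $C_\varepsilon$ does not depend on $\omega$, $d$ or $m$.

Over this horizon the ideal logits are bounded, so $\psi$ is bounded below. Hence the increment of $\alpha$ in an epoch has a bounded conditional density on $[0,\eta]^N$. Also, $f_i$ is affine in $\alpha$, with coefficient $y_i(\kappa+\delta)$ on $\alpha_i$. So the probability that some $|f_i|\le C_\varepsilon\omega$ at the end of some epoch tends to zero with $\omega$, uniformly in $b^0$ and $\zeta$.

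Choose $\omega$ so that this probability is at most $\beta$ and $C_\varepsilon\omega<D\delta$. Then take $d$ and $m$ large enough for Lemma A.1. With probability $1-O(\beta)$, the network stops at the same epoch $T$, and
$$\tilde h_jF(x'_j)>2D\delta-D\delta-C_\varepsilon\omega>0\quad\text{for every }j.\qquad\blacksquare$$

## D Calibration and Disagreement

### D.1 Proof of Theorem 3

Condition on the clusters and labels of $\mathcal Z$. In the first setting, let $\tilde h_j=+1$ exactly when $U_j<\theta_j$. In the second, take $\tilde h_j$ from Theorem 2. There are finitely many label patterns, so one choice of $\varepsilon_0$, $d$ and $m$ serves all of them. If some cluster lacks a label in the second setting, draw independent signs with probabilities $\hat p_j$.

In both settings, the signs are independent of each other and of the noise vectors. Moreover,
$$\tilde q_j:=\Pr[\tilde h_j=+1]=\mathrm{clip}(\theta_j)\pm O(\beta)=\hat p_j\pm(\rho+O(\beta)).$$
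The expected weight of the empty clusters is $\sum_j\mu_j(1-\mu_j)^N\le k/N$. Hence
$$\mathbb E|q(x)-\tilde q_J|\le\Pr[h(x)\ne\tilde h_J]=O(\beta+k/N).\tag{D.1}$$

Next,
$$\mathbb E(\hat p_j-p_j)^2\le\mathbb E\frac1{2(|I_j|+1)}\le\frac1{2N\mu_j}.$$
By Cauchy–Schwarz, $\mathbb E|\hat p_J-p_J|\le\sqrt{k/N}$. So $\mathbb E|\tilde q_J-p_J|\le\mathcal E$, and (D.1) proves the first item.

For a fixed training set, the seed-averaged error and disagreement are $\mathbb E[q(1-p_J)+(1-q)p_J]$ and $\mathbb E[2q(1-q)]$. Subtracting, as in [10],
$$\mathbb E_{\rm seeds}[\mathrm{err}(h)-\mathrm{dis}(h,h')]=\mathbb E_{x,J}\big[(q(x)-p_J)(2q(x)-1)\big].\tag{D.2}$$
The second item follows from the first.

For the last two items, replace $h(x)$ and $h'(x)$ by $\tilde h_J$ and $\tilde h'_J$. By (D.1), this costs $O(\beta+k/N)$ in expectation. Given $\mathcal Z$, each difference to be bounded becomes $\sum_j\mu_jX_j$, with independent $X_j\in[-1,1]$ and $|\mathbb EX_j|\le|\tilde q_j-p_j|$. Its standard deviation is at most $\|\mu\|_2$. The absolute value of its mean is at most $\mathcal E$ on average over $\mathcal Z$. ∎

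### D.2 Proof of Corollary 4.1

The map $p\mapsto\mathrm{clip}(p+\rho(2p-1))$ is Lipschitz. So (D.1) and $\hat p_j\to p_j$ give $\mathbb E|q(x)-q_J|\to0$.

The first item follows from (D.2). If $\rho>0$ and $p_j\notin\{0,\frac12,1\}$, then $q_j-p_j$ and $2q_j-1$ both have the sign of $2p_j-1$. All other terms are zero.

For the second item, by symmetry let the clean label be $-1$. Then $p_j=\vartheta$, and the clean error tends to $q_j=\max\{0,\vartheta-\rho(1-2\vartheta)\}$.

For the third item, $q_1=1$ and $q_2=p_2>\frac12$. The average test error tends to $2\mu_2p_2(1-p_2)\le\mu_2/2$. Also,
$$\Pr[\mathsf w>\tfrac12]\to\mu_2(1-p_2),\qquad\mathbb E[\mathsf w^2]\to\mu_2\big(p_2(1-p_2)^2+(1-p_2)p_2^2\big)=\mu_2p_2(1-p_2).$$
The ratio tends to $1/p_2$. ∎
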